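# Private Federated Learning Without a Trusted Server: Minimax Rates up to Constants and the Role of log(1/δ)

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex federated learning (FL) in dimension $d$ with $N$ clients, each holding $n$ records. Everything the clients send must be $(\epsilon,\delta)$-differentially private with respect to a single record. The optimal excess risk has been known only up to logarithmic factors, and only within a restricted class of protocols. We determine it *up to universal constants, over all interactive protocols*, in three regimes, for $\epsilon\le1$ and $0\le\delta\le(nN)^{-2}$. Let $\Lambda=\max\{1,\min\{\ln(1/\delta),n\epsilon\}\}$. First, for arbitrary client distributions and $d\ge\Lambda$, the normalized convex rate is $1/\sqrt{nN}+\sqrt{d\Lambda}/(n\epsilon\sqrt N)$, capped at 1. Second, the same rate holds for i.i.d. clients when $N\le d/\Lambda$. Third, for sufficiently many i.i.d. clients the factor $\Lambda$ disappears, even under pure privacy. Thus Gaussian noise is not always optimal, and heterogeneity can cost an unbounded factor. All three results extend to strongly convex losses.

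## 1 Introduction

In FL, clients train a shared model while keeping their records. If they trust neither the server nor one another, then their messages must already be private when they are sent. This paper asks how much accuracy that requirement costs.

Client $i\in[N]$ holds $X_i=(x_{i,1},\dots,x_{i,n})\sim\mathcal D_i^n$, independently across clients. Given a loss $f$, the goal is to solve

$$\min_{w\in\mathcal W}\Big\{F(w):=\frac1N\sum_{i=1}^NF_i(w)\Big\},\qquad F_i(w):=\mathbb E_{x\sim\mathcal D_i}f(w,x).$$

The problem is *i.i.d.* if all $\mathcal D_i$ are equal. The *excess risk* of an output $\hat w$ is $\mathbb EF(\hat w)-F(w^*)$, where $w^*$ is a minimizer.

**Notion of Privacy.** A protocol runs for any finite number of rounds. Its *transcript* $\Pi$ consists of all messages and the server's random coins. Each message of client $i$ may depend on $X_i$, on the earlier transcript, and on the client's private coins, which may be reused. The output is a function of $\Pi$. Two laws $P,P'$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$, and likewise with $P,P'$ exchanged.

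**Definition 1.** Let $\epsilon>0$ and $\delta\in[0,1)$. A protocol is *$(\epsilon,\delta)$-LDP* if the laws of $\Pi$ are $(\epsilon,\delta)$-close for any two databases that differ in one record of one client.

We keep the name LDP (local differential privacy) used by Lowy and Razaviyayn [18]. The later version of their paper [19] calls this *inter-silo record-level DP*. Our lower bounds use only Definition 1. Our algorithms protect each client whatever the other parties send.

**Notation and Assumptions.** The norm $\|\cdot\|$ is Euclidean. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only, and $C,C_1,\dots$ are universal constants. For a distribution $Q$, we write $Qh$ for $\mathbb E_Qh$.

**Assumption 1.** $\mathcal W\subset\mathbb R^d$ is closed, convex, and contained in the ball of radius $D$ about $0$. Each $f(\cdot,x)$ is $L$-Lipschitz and $\mu$-strongly convex on $\mathcal W$, with $\mu\ge0$.

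We do not assume smoothness: $\nabla f$ denotes a subgradient of norm at most $L$. Let $\mathfrak R_{\rm all}$ be the minimax excess risk of $(\epsilon,\delta)$-LDP protocols under Assumption 1. Let $\mathfrak R_{\rm iid}$ be the same quantity for i.i.d. problems. Put

$$k=n\epsilon,\qquad \ell=\ln(1/\delta)\in(0,\infty],\qquad \Lambda=\max\{1,\min\{\ell,k\}\},$$

$$\alpha(t)=\min\Big\{1,\ \frac1{\sqrt{nN}}+\frac{\sqrt{d\,t}}{n\epsilon\sqrt N}\Big\},\qquad \Phi(t)=\min\Big\{LD\,\alpha(t),\ \frac{L^2}{\mu}\alpha(t)^2\Big\}.$$

For $\mu=0$ this means $\Phi(t)=LD\,\alpha(t)$. Finally, for a large universal constant $C$, put

$$s=\min\{d,\lceil n\epsilon^2\rceil\},\qquad N_0=(2^snd/\epsilon)^C.$$

**Theorem 1.1 (Main result).** *Let $\epsilon\le1$ and $\delta\le(nN)^{-2}$.*

1. *If $d\ge\Lambda$, then $\mathfrak R_{\rm all}\asymp\Phi(\Lambda)$.*
2. *If $N\le d/\Lambda$, then $\mathfrak R_{\rm iid}\asymp\Phi(\Lambda)$.*
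3. *If $N\ge N_0$, then $\mathfrak R_{\rm iid}\asymp\Phi(1)$.*

**Related Work and Our Contributions.** For i.i.d. clients, Lowy and Razaviyayn [18, Theorems 2.1 and 3.1] proved the convex upper bound $\widetilde O(\Phi(\ell))$ and the lower bound $\widetilde\Omega(\Phi(1))$. Their lower bound assumes $\delta=o((nN)^{-2})$, a sequentially interactive or "compositional" protocol, and a privacy parameter of at most $1/n$ in each round. Their strongly convex bounds differ by a further factor $\mu D/L$. Gao, Lowy, Zhou and Wright [13] extended the convex upper bound to heterogeneous clients. Cai and Li [7] proved estimation lower bounds for all interactive protocols under zero-concentrated DP (zCDP), which does not cover general $(\epsilon,\delta)$-private protocols. None of these results determines the dependence on $\delta$. Appendix A discusses further work and credits the techniques we use.

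**1. Lower bounds with the factor $\sqrt{\ln(1/\delta)}$ (Theorem 3.1).** To our knowledge, these are the first lower bounds in which this factor multiplies the federated term $\sqrt d/(n\epsilon\sqrt N)$. Central lower bounds [23] give it only on the smaller term $\sqrt d/(n\epsilon N)$. Our bounds hold for every protocol, lose no logarithms, and close the gap $\mu D/L$.

**2. Matching upper bounds for heterogeneous clients (Theorems 2.1 and 2.2).** These remove all extra logarithms and replace $\ell$ by $\Lambda$.

**3. A faster rate for many i.i.d. clients (Theorem 2.3).** An $(\epsilon,0)$-LDP protocol attains $\Phi(1)$. For convex losses with $N\ge N_0$ and $d\ge\max\{\Lambda,n\epsilon^2\}$, it follows that $\mathfrak R_{\rm all}/\mathfrak R_{\rm iid}\asymp\sqrt\Lambda$. For $\delta=0$ and $n\epsilon\geq1$, this ratio is $\sqrt{n\epsilon}$.

Theorem 1.1 does not cover all parameters. A gap of at most $\sqrt\Lambda$ in $\alpha$ remains when $d<\Lambda$, and for i.i.d. clients when $d/\Lambda<N<N_0$. The threshold $N_0$ is exponential in $s$, so it is polynomial only when $s$ is logarithmic. Our algorithms assume that every client is available, and we do not optimize their running time or number of rounds.

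## 2 Upper Bounds for LDP FL

We describe the algorithms for $\mu>0$. Regularization gives the general case (Appendix B.1). The first two algorithms start from a fixed $w_1\in\mathcal W$ and run

$$w_{t+1}=\mathrm{proj}_{\mathcal W}(w_t-\eta_tg_t),\quad \eta_t=\frac4{\mu(t+1)},\qquad \hat w=\sum_{t=1}^T\gamma_tw_t,\quad\gamma_t=\frac{2t}{T(T+1)}.\tag{1}$$

**Noisy Full-Batch Descent.** Take $T=(nN)^2$. In round $t$, each client sends its average subgradient at $w_t$ plus $\mathcal N(0,\sigma^2I)$ noise, where $\sigma^2=8TL^2(\ell+\epsilon)/k^2$. The server averages these reports to form $g_t$.

**Theorem 2.1.** *For all $\epsilon>0$ and $\delta\in(0,1)$, this method is $(\epsilon,\delta)$-LDP and gives $\mathfrak R_{\rm all}\lesssim\Phi(\ell+\epsilon)$.*

**Random-Order Coordinate Descent.** We use Kashin's representation [20]. There is a matrix $A\in\mathbb R^{d\times2d}$ with $\|A\|_{\rm op}\lesssim1/\sqrt d$ such that every $g$ in the unit ball can be written as

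$$g=A\,c(g),\qquad c(g)\in[-1,1]^{2d}.\tag{2}$$

Each client forms $\lceil k\rceil$ disjoint batches of $b=\lfloor n/\lceil k\rceil\rfloor$ records. Let $M=N\lceil k\rceil$ and $T=\lceil M/2\rceil$. In round $t$, the server picks a uniformly random unused batch and a uniformly random $j\in[2d]$. The owner of the batch averages $c_j(\nabla f(w_t,x)/L)$ over it, adds Laplace noise of scale $2/(b\epsilon)$, and sends the result $z_t$. The server sets $g_t=2dLz_tAe_j$.

**Theorem 2.2.** *For $\epsilon\le1$, this method is $(\epsilon,0)$-LDP and gives $\mathfrak R_{\rm all}\lesssim\Phi(\max\{1,k\})$.*

**A Debiased Exponential Mechanism for i.i.d. Clients.** When clients share a distribution, some of them can estimate it, and the others can use a mechanism designed for that estimate. We show that a purely private mechanism can be unbiased to first order around the estimate, with the variance of Gaussian noise *without* its factor $\ell$. We then remove the higher-order bias exactly, and give the resulting gradient estimates to an accelerated method. Appendix B.4 contains the construction.

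**Theorem 2.3.** *Let $\epsilon\le1$ and $N\ge N_0$. For i.i.d. clients, there is an $(\epsilon,0)$-LDP protocol with excess risk $\lesssim\Phi(1)$. Each client sends at most one message.*

## 3 Lower Bounds for LDP FL

**Theorem 3.1.** *Let $\delta\le(nN)^{-2}$.*

1. *For every $\epsilon>0$, $\ \mathfrak R_{\rm iid}\gtrsim\Phi(\max\{1,\epsilon\})$.*
2. *For $\epsilon\le1$, $\ \mathfrak R_{\rm iid}\gtrsim\Phi(\min\{\ell,k,d/N\})$.*
3. *For $\epsilon\le1$, $\ \mathfrak R_{\rm all}\gtrsim\Phi(\min\{\ell,k,d\})$. This holds even if the $\mathcal D_i$ are pairwise within total variation distance $\Lambda/k$.*

Theorem 1.1 follows. Theorems 2.1 and 2.2 together give $\mathfrak R_{\rm iid}\le\mathfrak R_{\rm all}\lesssim\Phi(\Lambda)$, Theorem 2.3 gives the remaining upper bound, and Theorem 3.1 matches them in the stated regimes. Part 1 and Theorem 2.1 also show that both minimax risks are $\asymp\Phi(\epsilon)$ when $\epsilon\ge\max\{1,\ell\}$.

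The hard distributions for parts 2 and 3 have hidden atoms of mass $t/k$. A client holds about $t/\epsilon$ copies of an atom. For $t$ at most a small multiple of $\ell$, it can therefore reveal only about $t$ of the atom's $d$ bits. If every client has its own atom, the atoms stay hidden while $t\ll d$. If all clients share the atoms, they stay hidden while $Nt\ll d$. This is the source of the two thresholds. The proof is in Appendix C.

**Remark 3.2.** The threshold $d/N$ is sharp for the linear loss $-L\langle w,x\rangle$, $\|x\|\le1$, when $n\epsilon^2\le1$. Assign $q=\lceil2d/N\rceil$ coordinates of $c(x)$ to each client, cyclically. Each client releases their averages with Laplace noise of scale $2q/k$. Every coordinate is reported at least $Nq/(4d)$ times. By (2), the mean of $x$ is estimated with mean squared error

$$\lesssim\frac d{Nq}\Big(\frac1n+\frac{q^2}{k^2}\Big)\lesssim\frac{dq}{Nk^2}.$$

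The plug-in minimizer has excess risk $\lesssim LD\,\alpha(q)$. Our lower bounds for $\mu=0$ use a linear loss on the ball of radius $D$. So the i.i.d. rate for this problem is $LD\,\alpha(\max\{1,\min\{\ell,k,d/N\}\})$ for every $N$.

## References

[1] A. Auddy, X. Peng, S. Paul. Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656, 2026.

[2] L. P. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. arXiv:2005.10783, 2020.

[3] R. Bassily, V. Feldman, C. Guzmán, K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS, 2020.

[4] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS, 2014.

[5] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.

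[6] T. T. Cai, A. Chakraborty, L. Vuursteen. Optimal federated learning for functional mean estimation under heterogeneous privacy constraints. arXiv:2412.18992.

[7] T. T. Cai, Y. Li. A van Trees lower bound for fully interactive differentially private federated learning. arXiv:2605.19813, 2026.

[8] W.-N. Chen, P. Kairouz, A. Özgür. Breaking the communication-privacy-accuracy trilemma. NeurIPS, 2020.

[9] J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. FOCS, 2013.

[10] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.

[11] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[12] V. Feldman, C. Guzmán, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. SODA, 2017.

[13] C. Gao, A. Lowy, X. Zhou, S. J. Wright. Private heterogeneous federated learning without a trusted server revisited. ICML, 2024. arXiv:2407.09690.

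[14] S. Ghadimi, G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. *SIAM J. Optim.*, 2013.

[15] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[16] S. Lacoste-Julien, M. Schmidt, F. Bach. A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. 2012.

[17] Y. Liu, X. Chang, Q. Hu. Sharp critical rates for locally private distribution estimation. arXiv:2611.01289, 2026.

[18] A. Lowy, M. Razaviyayn. Private federated learning without a trusted server: Optimal algorithms for convex losses. NeurIPS Workshop on New Frontiers in Federated Learning, 2021.

[19] A. Lowy, M. Razaviyayn. Later version of [18]. ICLR, 2023. arXiv:2106.09779.

[20] Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory*, 2010.

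[21] J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. 2008.

[22] O. Shamir. Without-replacement sampling for stochastic gradient methods. NeurIPS, 2016.

[23] T. Steinke, J. Ullman. Between pure and approximate differential privacy. arXiv:1501.06095, 2015.

[24] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.

[25] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

# Appendix

## A Further Discussion of Related Work

The case $n=1$ is classical local privacy [9, 10, 2], and $N=1$ is central privacy [4, 23]. For general $n$ and $N$, federated estimation has been studied up to polylogarithmic factors under $(\epsilon,\delta)$-DP [6], and also under Gaussian DP [1] and zCDP [7]. One cannot obtain our lower bounds by substituting $\rho\asymp\epsilon^2/\ell$ into a $\rho$-zCDP bound. Theorem 2.3 shows that the resulting statement would be false for many i.i.d. clients.

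Our lower bounds use the Beta-prior fingerprinting identity of [24], the group-privacy idea of [23], and padding as in [4]. The product structure of transcripts is standard in communication complexity, and is used to bound Fisher information in [2, 17]; see also [7]. Lemma C.2 is an approximate-DP form of the bounds for sub-Gaussian scores in [2]. Part 1 of Theorem 3.1 is close to these works. The new steps are in parts 2 and 3, which apply group privacy *inside* each client before combining the clients.

Theorem 2.1 combines known tools: weighted averaging [16], nonsmooth stability [3], and the observation that stability does not require identically distributed data [13]. Theorem 2.2 uses Kashin's representation as in [12, 8], and handles sampling without replacement by uniform convergence, as in [22]. Theorem 2.3 builds on the exponential mechanism of McSherry and Talwar, and on one-step estimation with higher-order corrections [21]. Its main new ingredient is Lemma B.2. We use standard facts about composition, group privacy, and the Laplace and exponential mechanisms [11] without further comment.

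## B Proofs of Upper Bounds for LDP FL

### B.1 Preliminaries

It suffices to prove each upper bound for $\mu>0$ in the form

$$\mathbb EF(\hat w)-F(w^*)\lesssim\frac{L^2}\mu\Big(\frac1{nN}+\frac{dt}{k^2N}\Big),$$

where $t$ is the argument of $\Phi$. Indeed, $\frac\mu2\|w-w^*\|^2\le F(w)-F(w^*)\le L\|w-w^*\|$, so every point has excess risk at most $2L^2/\mu$. This gives the bound $L^2\alpha(t)^2/\mu$. For the bound $LD\alpha(t)$, add $\frac\lambda2\|w\|^2$ to the loss, with $\lambda=L\alpha(t)/D$. The new loss is $2L$-Lipschitz and $\lambda$-strongly convex, and it differs from the old one by at most $LD\alpha(t)/2$.

**Lemma B.1.** *The iterates (1) satisfy*

$$\sum_{t=1}^T\gamma_t\Big(\langle g_t,w_t-w^*\rangle-\frac\mu4\|w_t-w^*\|^2\Big)\le\frac4{\mu T^2}\sum_{t=1}^T\|g_t\|^2.$$

*Proof.* Let $r_t=\|w_t-w^*\|$. Projection is nonexpansive, so

$$\langle g_t,w_t-w^*\rangle-\frac\mu4r_t^2\le\frac{\mu(t-1)}8r_t^2-\frac{\mu(t+1)}8r_{t+1}^2+\frac{2\|g_t\|^2}{\mu(t+1)}.$$

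Multiply by $\gamma_t$ and sum. The distance terms telescope. ∎

### B.2 Proof of Theorem 2.1

**Privacy.** Each report has sensitivity $2L/n$. By [5], the $T$ adaptive reports of a client are $\rho$-zCDP with

$$\rho=\frac{2TL^2}{n^2\sigma^2}=\frac{\epsilon^2}{4(\ell+\epsilon)},$$

and hence $(\rho+2\sqrt{\rho\ell},\delta)$-DP. With $x=\epsilon/(\ell+\epsilon)$, we have $\rho+2\sqrt{\rho\ell}=\epsilon(x/4+\sqrt{1-x})\le\epsilon$.

**Excess risk.** Let $\hat F$ be the empirical loss over all $nN$ records. We have $\mathbb E\|g_t\|^2\le L^2+d\sigma^2/N$, so Lemma B.1 gives

$$\mathbb E\hat F(\hat w)-F(w^*)\le\frac{4L^2}{\mu T}+\frac{32L^2d(\ell+\epsilon)}{\mu k^2N}.$$

Run the method with the same noise on two databases that differ in one record. Let $\Delta_t$ be the distance between the iterates. At any point, the two averaged subgradients differ by at most $2L/(nN)$. Strong convexity therefore gives

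$$\Delta_{t+1}^2\le\Delta_t^2-2\eta_t\Big(\mu\Delta_t^2-\frac{2L\Delta_t}{nN}\Big)+4L^2\eta_t^2\le\frac{t-1}{t+1}\Delta_t^2+\frac{96L^2}{\mu^2(t+1)^2}.$$

The second step uses $4L\Delta_t/(nN)\le\mu\Delta_t^2+4L^2/(\mu T)$ and $1/T\le2/(t+1)$.

Multiplying by $t(t+1)$ and summing yields $\Delta_t\le10L/(\mu\sqrt t)$. The two outputs are thus within distance $\sum_t\gamma_t\Delta_t\le20L/(\mu nN)$. Let $\hat w^{(i,j)}$ be the output when $x_{i,j}$ is redrawn from $\mathcal D_i$. Then

$$\mathbb E[F(\hat w)-\hat F(\hat w)]=\frac1{nN}\sum_{i,j}\mathbb E\big[f(\hat w^{(i,j)},x_{i,j})-f(\hat w,x_{i,j})\big]\le\frac{20L^2}{\mu nN}.$$

Adding the two bounds proves the theorem. ∎

### B.3 Proof of Theorem 2.2

**Privacy.** Each record enters at most one Laplace release, whose sensitivity is $2/b$.

**Excess risk.** Since $b\epsilon\ge\min\{1,k\}/4$, we have $\mathbb E\|g_t\|^2\lesssim dL^2/\min\{1,k\}^2$.

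For a set $S$ of batches, let $F_S$ be the average of $F_i$ over their owners, counted with multiplicity. Define

$$G_S(w)=(F-F_S)(w)-(F-F_S)(w^*),\qquad \Psi(S)=\sup_{w\in\mathcal W}\Big\{G_S(w)-\frac\mu4\|w-w^*\|^2\Big\}.$$

Let $S_t$ be the set of batches unused before round $t$. Their records are independent of the past. So the conditional mean of $g_t$ is a subgradient of $F_{S_t}$ at $w_t$, and strong convexity gives

$$\mathbb E\Big[\langle g_t,w_t-w^*\rangle-\frac\mu4\|w_t-w^*\|^2\Big]\ge\mathbb EF(w_t)-F(w^*)-\mathbb E\Psi(S_t).$$

The set $S_t$ is uniformly random among sets of its size, which is at least $M/2$. Hoeffding's inequality holds for sampling without replacement [15]. Hence $G_{S_t}(w)-G_{S_t}(w')$ has sub-Gaussian norm $\lesssim L\|w-w'\|/\sqrt M$.

Let $Y(r)\geq0$ be the supremum of $G_{S_t}$ over $\{w\in\mathcal W:\|w-w^*\|\le r\}$. The tail form of Dudley's inequality [25, Theorem 8.1.6] gives $Y(r)\lesssim Lr(\sqrt d+u)/\sqrt M$ with probability at least $1-2e^{-u^2}$. So $\mathbb EY(r)^3\lesssim(\nu r)^3$, where $\nu=L\sqrt{d/M}$.

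Put $r_j=2^j\nu/\mu$. Using $(y-z)_+\le y^3/z^2$ for $y\geq0$ and $z>0$,

$$\mathbb E\Psi(S_t)\le\mathbb EY(r_0)+\sum_{j\ge1}\mathbb E\Big(Y(r_j)-\frac\mu4r_{j-1}^2\Big)_+\lesssim\frac{\nu^2}\mu\sum_{j\ge0}2^{-j}\lesssim\frac{L^2d}{\mu M}.$$

Lemma B.1 now bounds the excess risk by a constant times

$$\frac{L^2d}{\mu M\min\{1,k\}^2}\le\frac{L^2d\max\{1,k\}}{\mu k^2N}.\qquad∎$$

### B.4 Proof of Theorem 2.3

Throughout this subsection, $\mathcal Y=\{\pm1\}^s$, $\psi(y)=y/\sqrt s$, and $V=n+s/\epsilon^2$. A mechanism on $\mathcal Y^n$ is *symmetric* if its law does not depend on the order of the records.

#### Step 1: A mechanism that is unbiased to first order

**Lemma B.2.** *For every distribution $Q$ with full support on $\mathcal Y$, there is a symmetric $(\epsilon,0)$-DP mechanism $Z:\mathcal Y^n\to\mathbb R^s$ such that, under $Y=(y_1,\dots,y_n)\sim Q^n$,*

$$\mathbb E[Z\mid y_1]=\psi(y_1)-Q\psi,\qquad\mathbb E\|Z\|^2\le C_1V.$$

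*Proof.* **Duality.** Let $\mathcal H$ be the finite-dimensional space of functions $h:\mathcal Y\to\mathbb R^s$ with $Qh=0$, with inner product $Q\langle h,h'\rangle$. Consider the symmetric $(\epsilon,0)$-DP mechanisms with $\mathbb EZ=0$ and $\mathbb E\|Z\|^2\le C_1V$. Let $\mathcal K\subset\mathcal H$ be the set of their functions $y\mapsto\mathbb E[Z\mid y_1=y]$. This set is convex, because mechanisms can be mixed.

We will show that for every $h\in\mathcal H$ with $Q\|h\|=1$, one of these mechanisms satisfies

$$\mathbb E\langle Z,h(y_1)\rangle\ge2.\tag{3}$$

This suffices. The set $\mathcal B=\{g-Qg:\max_y\|g(y)\|\le2\}$ has support function $2Q\|h\|$, so (3) implies $\mathcal B\subseteq\overline{\mathcal K}$. The function $\psi-Q\psi$ is interior to $\mathcal B$, hence interior to $\overline{\mathcal K}$. By convexity it lies in $\mathcal K$.

**Splitting the spectrum.** Fix such an $h$, and put $\omega(y)=\|h(y)\|$. Let $u(y)=h(y)/\omega(y)$ if $\omega(y)\ge1/2$, and $u(y)=0$ otherwise. The matrix $\Sigma=Q[\omega uu^\top]$ satisfies

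$$\tfrac12\le\operatorname{tr}\Sigma\le1,\qquad Q[uu^\top]\preceq2\Sigma.$$

Let $\lambda$ range over the powers of two in $[1/(4s),1]$. Let $E_\lambda$ be the span of the eigenvectors of $\Sigma$ with eigenvalues in $(\lambda/2,\lambda]$, and let $r_\lambda=\dim E_\lambda$. The omitted eigenvalues sum to at most $1/4$, so

$$\tfrac14\le\sum_\lambda\lambda r_\lambda\le2.\tag{4}$$

Put $\tau_\lambda=1/(2800\sqrt{V\lambda})$. Since $\lambda^{-1/2}\le2\sqrt s$, $\sum_\lambda\lambda^{-1/2}\le7\sqrt s$, and $V\ge\max\{n,s/\epsilon^2\}$,

$$\sum_\lambda400\tau_\lambda\le\epsilon,\qquad200\tau_\lambda\le\tfrac17,\qquad n\tau_\lambda^2\lambda\le2800^{-2}.\tag{5}$$

**The mechanism on one subspace.** Fix $\lambda$ with $r=r_\lambda\ge1$, and write $\tau=\tau_\lambda$. Identify $E_\lambda$ with $\mathbb R^r$ by an orthonormal basis. For $z\in\{\pm1\}^r$, let $\xi(z,y)=\langle z,u(y)\rangle$. Let $\phi(z,y)$ be $\xi(z,y)$ clipped to $[-100,100]$. For every $z$,

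$$Q\phi(z,\cdot)^2\le2z^\top\Sigma z\le2\lambda r.$$

Let $v(y)$ be the projection of $u(y)$ onto $E_\lambda$. For uniform $z$, we have $\mathbb E(\xi-\phi)^2\le10^{-4}\mathbb E\xi^4\le3\cdot10^{-4}\|v\|^2$. Also $Q[\omega\|v\|^2]\le\lambda r$. By Markov's inequality, the set

$$\mathcal Z=\{z:Q[\omega(\xi-\phi)^2]\le0.003\lambda r\}$$

contains at least $9/10$ of the cube. Let $\gamma$ be uniform on $\mathcal Z$. Draw $z_\lambda$ from

$$p_Y(z)\propto\gamma(z)e^{\tau H(z)},\qquad H(z)=\sum_{j=1}^n\big(\phi(z,y_j)-Q\phi(z,\cdot)\big).$$

This exponential mechanism is symmetric and $(400\tau,0)$-DP.

**The output stays spread out.** Let $I=\mathbb E_Y\mathrm{KL}(p_Y\|\gamma)$. By Jensen's inequality, $\mathbb E_Y\ln\mathbb E_\gamma e^{\tau H}\ge0$, so $I\le\tau\mathbb EH(z_\lambda)$. The Donsker–Varadhan inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give

$$2\tau\mathbb EH(z_\lambda)\le I+\ln\mathbb E_{\gamma\otimes Q^n}e^{2\tau H}\le I+8n\tau^2\lambda r.$$

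Hence $I\le8r/2800^2$ by (5). The expected divergence of $p_Y$ from the uniform law on the whole cube is then at most $I+\ln(10/9)\le0.11r$.

Every law $p$ on the cube satisfies $\|\mathbb E_pz\|^2\le2\mathrm{KL}(p\|\mathrm{unif})$, again by Donsker–Varadhan. Therefore $\mathbb E\operatorname{tr}\mathrm{Cov}_{p_Y}(z)\ge0.78r$.

Let $G(z)\propto p_Y(z)e^{-\tau\phi(z,y_1)}$. This law depends only on $y_2,\dots,y_n$. By (5), $G\ge e^{-1/7}p_Y$ pointwise, so

$$\mathbb E\operatorname{tr}\mathrm{Cov}_G(z)\ge r/2.\tag{6}$$

**The output responds to the first record.** Fix $Y$, and evaluate $\xi$ and $\phi$ at $y_1$. Clipping is monotone and 1-Lipschitz. So for any two points $z,z'$, with primes denoting values at $z'$,

$$(\xi-\xi')(e^{\tau\phi}-e^{\tau\phi'})\ge\tau e^{-100\tau}(\phi-\phi')^2.$$

Averaging over independent $z,z'\sim G$ gives

$$\mathbb E_{p_Y}\xi-\mathbb E_G\xi=\frac{\mathrm{Cov}_G(\xi,e^{\tau\phi})}{\mathbb E_Ge^{\tau\phi}}\ge\frac\tau2\mathrm{Var}_G\,\phi\ge\frac\tau2\Big(\frac12\mathrm{Var}_G\,\xi-\mathbb E_G(\xi-\phi)^2\Big).$$

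Since $G$ is independent of $y_1$ and $Qh=0$, we have $\mathbb E\langle\mathbb E_Gz,h(y_1)\rangle=0$. If $u(y_1)=0$, then $p_Y=G$. Otherwise $\langle z,h(y_1)\rangle=\omega(y_1)\xi$. Thus

$$\mathbb E\langle z_\lambda,h(y_1)\rangle=\mathbb E\big[\omega(y_1)(\mathbb E_{p_Y}\xi-\mathbb E_G\xi)\big].$$

Averaging over $y_1$, we have $Q[\omega\mathrm{Var}_G\,\xi]=\operatorname{tr}(\Sigma\,\mathrm{Cov}_G(z))\ge\frac\lambda2\operatorname{tr}\mathrm{Cov}_G(z)$. By (6) and the definition of $\mathcal Z$,

$$\mathbb E\langle z_\lambda,h(y_1)\rangle\ge\frac\tau2\Big(\frac{\lambda r}8-0.003\lambda r\Big)\ge\frac{\tau\lambda r}{20}.$$

**Combining the subspaces.** Draw the $z_\lambda$ independently given $Y$. Let $Z$ be $160\sum_\lambda z_\lambda/\tau_\lambda$ minus its mean under $Q^n$. It is $(\epsilon,0)$-DP by (5), and it satisfies (3) by (4). The subspaces are orthogonal, so

$$\mathbb E\|Z\|^2\le160^2\sum_\lambda r_\lambda/\tau_\lambda^2\le2(160\cdot2800)^2\,V.$$

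This fixes $C_1$ and completes the proof. ∎

#### Step 2: Removing the remaining bias

**Lemma B.3.** *There are an integer $B_0\lesssim n^616^s/\epsilon^4$ and an $(\epsilon,0)$-LDP protocol for $B_0$ clients, each sending at most one message, with the following property. If all records are drawn independently from any distribution $P$ on $\mathcal Y$, then the output is unbiased for $P\psi$ and has mean squared error $\lesssim V/(n^2B_0)$.*

*Proof.* Let $m$ be an integer chosen below, and let $B_0=3nm$. Form $n+1$ groups of $m$ clients. Each of these clients releases the indicator vector in $\mathbb R^{\mathcal Y}$ of its first record, with Laplace noise of scale $2/\epsilon$ in each entry. The group averages $\hat P_0,\dots,\hat P_n$ are independent and unbiased for $P$.

By Bernstein's inequality, each entry of $\hat P_j-P$ has sub-exponential norm $\lesssim1/(\epsilon\sqrt m)$. The triangle inequality for this norm gives

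$$\mathbb E\exp(\|\hat P_j-P\|_1/\zeta)\le2,\qquad\zeta=\frac{C_22^s}{\epsilon\sqrt m}.\tag{7}$$

Fix a finite $\zeta$-net of the simplex in $\ell_1$, consisting of distributions with full support. Let $Q$ be the net point nearest to $\hat P_0$. Then $\|Q-P\|_1\le\zeta+2\|\hat P_0-P\|_1$. Next, $nm$ fresh clients each release the output $Z$ of Lemma B.2 for $Q$. Let $\bar Z$ be their average.

For signed measures $P_1,\dots,P_n$ on $\mathcal Y$, define

$$\mathrm{Rem}(P_1,\dots,P_n)=\sum_{J\subseteq[n],\,|J|\ge2}\ \sum_{y_J\in\mathcal Y^J}\mathbb E_{Q^n}[Z\mid y_J]\prod_{j\in J}(P_j-Q)(y_j).$$

The server can evaluate this function. It outputs

$$Q\psi+\frac1n\big(\bar Z-\mathrm{Rem}(\hat P_1,\dots,\hat P_n)\big).$$

**Bias.** Condition on $Q$, and expand $P^n=(Q+(P-Q))^n$. By Lemma B.2 and symmetry,

$$\mathbb E_{P^n}Z=n(P-Q)\psi+\mathrm{Rem}(P,\dots,P).$$

The function $\mathrm{Rem}$ is affine in each argument, so independence gives $\mathbb E\,\mathrm{Rem}(\hat P_1,\dots,\hat P_n)=\mathrm{Rem}(P,\dots,P)$. The output is therefore unbiased given $Q$.

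**Variance.** Put $\varrho=\|P-Q\|_1+2\zeta$. By (7), $\mathbb E[\|\hat P_j-Q\|_1^2\mid Q]\le\varrho^2$ for $j\ge1$. Group privacy gives $\mathbb E_{Q^n}[\|Z\|^2\mid y_J]\le e^{|J|}C_1V$. The same expansion of $P^n$ therefore yields

$$\mathbb E_{P^n}\|Z\|^2\le C_1V(1+e\varrho)^n.$$

By Minkowski's inequality and independence,

$$\mathbb E[\|\mathrm{Rem}(\hat P_1,\dots,\hat P_n)\|^2\mid Q]^{1/2}\le\sqrt{C_1V}\sum_{j\ge2}\binom nj(e\varrho)^j\le\sqrt{C_1V}\,(en\varrho)^2e^{en\varrho}.$$

Choose $m\asymp n^516^s/\epsilon^4$ large enough that $n\zeta\le1/50$ and $(n\zeta)^4\le1/(nm)$. By (7), $\mathbb Ee^{\varrho/(2\zeta)}\le2e^{3/2}$. The mean squared error is thus at most

$$\frac{C_1V}{n^2}\,\mathbb E\Big[\frac{e^{en\varrho}}{nm}+(en\varrho)^4e^{2en\varrho}\Big]\lesssim\frac V{n^2}\Big(\frac1{nm}+(n\zeta)^4\Big)\lesssim\frac V{n^2B_0}.\qquad∎$$

#### Step 3: Optimization

Let $v=1/n+d/k^2$ and $a=\sqrt{C_3v/N}$, where $C_3\geq1$ is chosen below. For $N\ge N_0$ we have $a\le1$. Set $\beta=\mu/a^2$, and consider the Moreau envelope

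$$f_\beta(w,x)=\min_{w'\in\mathcal W}\Big\{f(w',x)+\frac\beta2\|w-w'\|^2\Big\},\qquad F_\beta=\mathbb Ef_\beta(\cdot,x).$$

By standard properties of the envelope, $f_\beta(\cdot,x)$ is $\beta$-smooth and strongly convex with modulus $\mu\beta/(\mu+\beta)\ge\mu/2$. On $\mathcal W$, it satisfies $\|\nabla f_\beta\|\le2L$ and $0\le f-f_\beta\le L^2a^2/(2\mu)$.

We estimate $\nabla F_\beta(w)$ as follows. For each record $x$, its owner rounds $c(\nabla f_\beta(w,x)/(2L))$ to a random point of $\{\pm1\}^{2d}$ with the same mean. Rounding the records independently preserves privacy. Split the coordinates into $q=\lceil2d/s\rceil\le3d/s$ blocks of size $s$, padding the last block. Apply Lemma B.3 to each block with fresh clients, and map the estimated means back through $2LA$.

This uses $B=qB_0$ clients. The estimate is unbiased, and its variance satisfies

$$\sigma^2\lesssim\frac{L^2}d\cdot qs\cdot\frac V{n^2B_0}\lesssim\frac{L^2}B\cdot\frac{qV}{n^2}\lesssim\frac{L^2}B\Big(\frac d{sn}+\frac d{k^2}\Big)\lesssim\frac{L^2v}B.$$

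The last step uses $d/(sn)\le\max\{1/n,d/k^2\}$.

We now apply [14, Proposition 7]. Suppose a $\beta$-smooth, $\mu'$-strongly convex function on $\mathcal W$ has initial gap at most $\Delta$, and unbiased gradient estimates with variance at most $\sigma^2$ are available. Then the multi-stage accelerated method reaches expected gap $\eta<\Delta$ using

$$O\Big(\sqrt{\beta/\mu'}\,\max\{1,\ln(\Delta/\eta)\}+\sigma^2/(\mu'\eta)\Big)$$

estimates, all at points of $\mathcal W$.

Take $\mu'=\mu/2$, $\Delta=3L^2/\mu$ and $\eta=L^2a^2/\mu$, and use fresh clients for each estimate. The number of clients needed is at most

$$C_4\Big(\frac Ba\ln\frac ea+\frac v{a^2}\Big)\le C_4B\sqrt{nN}\ln(enN)+\frac{C_4}{C_3}N,$$

where $C_4\geq1$ does not depend on $C_3$. Set $C_3=2C_4$. Since $B\lesssim dn^616^s/\epsilon^4$, this number is at most $N$ whenever $N\ge N_0$. The excess risk for $F$ is at most $\frac32L^2a^2/\mu\lesssim L^2v/(\mu N)$. Each client sends at most one message, which is $(\epsilon,0)$-DP. ∎

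## C Lower Bounds for LDP FL

### C.1 Three lemmas

All hard instances have a finite data universe. The transcript then has a density of the form

$$p(\pi\mid X_1,\dots,X_N)=\prod_{i=1}^Nq_i(\pi,X_i)\tag{8}$$

with respect to a measure that does not depend on the data. To see this, order the messages. By induction, given the database and the transcript so far, the clients' private coins are independent, and the law of client $i$'s coins depends on the database only through $X_i$. The same is then true of the law of its next message. Take the density of this law with respect to its sum over the finitely many values of $X_i$, and multiply over messages.

**Lemma C.1.** *Consider an $(\epsilon,\delta)$-LDP protocol on a finite data universe.*

*(a) If the pairs $(X_i,S_i)$ are independent and the bounded random vectors $S_i$ are centered, then*

$$\mathbb E\Big\|\mathbb E\Big[\sum_iS_i\,\Big|\,\Pi\Big]\Big\|^2=\sum_i\mathbb E\|\mathbb E[S_i\mid\Pi]\|^2.$$

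*(b) If two databases differ in at most $g_i$ records of each client $i$, then their transcript laws are $\big(\epsilon\sum_ig_i,\ \delta\sum_ig_ie^{\epsilon(g_i-1)}\big)$-close.*

*Proof.* (a) By (8), the pairs remain independent given $\Pi$. So for $i\ne j$,

$$\mathbb E\langle\mathbb E[S_i\mid\Pi],\mathbb E[S_j\mid\Pi]\rangle=\mathbb E\langle S_i,S_j\rangle=0.$$

(b) Let $P,P'$ be the transcript laws for the databases $(X_i)$ and $(X_i')$. Put $R_i=e^{\epsilon g_i}q_i(\Pi,X_i')/q_i(\Pi,X_i)$. Then

$$\sup_E\big\{P(E)-e^{\epsilon\sum_ig_i}P'(E)\big\}=\mathbb E_P\Big(1-\prod_iR_i\Big)_+\le\sum_i\mathbb E_P(1-R_i)_+.$$

The $i$th term is the same supremum for the case where only client $i$'s data change. By group privacy, it is at most $\delta g_ie^{\epsilon(g_i-1)}$. The other direction is symmetric. ∎

In (b), each exponent involves only one client's count $g_i$. Group privacy applied to the whole database would put $\sum_ig_i$ there.

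For $\theta\in(-1,1)^d$, let $P_\theta$ be the product distribution on $\{\pm1\}^d$ with mean $\theta$.

**Lemma C.2.** *Let $u\sim P_\theta$. Suppose the conditional laws of $Z$ given $u$ are pairwise $(\epsilon',\delta')$-close, where $\epsilon',\delta'\ge0$. Then $T=\mathbb E[u-\theta\mid Z]$ satisfies*

$$\mathbb E\|T\|\le4\sqrt{\epsilon'}+4\sqrt d\,\delta',\qquad\mathbb E\|T\|^2\le32\big(\min\{\epsilon',\epsilon'^2\}+d\delta'\big).$$

*Proof.* Let $r(u,z)$ be the ratio of the posterior probability of $u$ given $Z=z$ to its prior probability. Let $\bar r$ be $r$ clipped to $[e^{-\epsilon'},e^{\epsilon'}]$. Below, $\mathbb E_u$ integrates over the prior. Put $\eta(z)=\frac12\mathbb E_u|r-\bar r|\in[0,1]$.

Each conditional law of $Z$ is $(\epsilon',\delta')$-close to the marginal law of $Z$. So $(r-e^{\epsilon'})_+$ and $(e^{-\epsilon'}-r)_+$ each have mean at most $\delta'$ under the product of the marginals. Hence $\mathbb E\eta(Z)\le\delta'$.

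Fix $z$ and a unit vector $v$, and let $\xi=\langle v,u-\theta\rangle$. Under the prior, $\xi$ is centered, $\mathbb E_u\xi^2\le1$, and $|\xi|\le2\sqrt d$. Hoeffding's inequality gives $\Pr(\xi>x)\le e^{-x^2/2}$. We have

$$\langle v,T\rangle=\mathbb E_u[r\xi]\le\mathbb E_u[\bar r\xi]+4\sqrt d\,\eta(z).$$

If $\epsilon'\le1$, then $\mathbb E_u[\bar r\xi]=\mathbb E_u[(\bar r-1)\xi]\le2\epsilon'$. If $\epsilon'>1$, take $x=\sqrt{2\epsilon'}$. Since $\mathbb E_u\bar r\le2$,

$$\mathbb E_u[\bar r\xi]\le2x+e^{\epsilon'}\mathbb E_u(\xi-x)_+\le2x+1/x\le4\sqrt{\epsilon'}.$$

Thus $\|T\|\le4\min\{\epsilon',\sqrt{\epsilon'}\}+4\sqrt d\,\eta(Z)$, and both claims follow. ∎

Consider a random choice of distributions $\mathcal D_1,\dots,\mathcal D_N$ on the unit ball, and let $y=\frac1N\sum_i\mathbb E_{x\sim\mathcal D_i}x$. Call this random instance *$a$-hard* if every $(\epsilon,\delta)$-LDP protocol satisfies

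$$\mathbb E\|y\|-\mathbb E\|\mathbb E[y\mid\Pi]\|\ge a.$$

**Lemma C.3.** *For any $a$-hard instance, there is a loss satisfying Assumption 1 for which every $(\epsilon,\delta)$-LDP protocol has average excess risk at least $\frac18\min\{LDa,L^2a^2/\mu\}$.*

*Proof.* Let $\mathcal W$ be the ball of radius $r=\min\{D,La/(2\mu)\}$, and let

$$f(w,x)=\frac\mu2\|w\|^2-\frac L2\langle w,x\rangle.$$

This loss is $L$-Lipschitz because $a\le1$. We have $F(w^*)\le\frac\mu2r^2-\frac L2r\|y\|$. Since $\hat w$ is a function of $\Pi$, we also have $\mathbb EF(\hat w)\ge-\frac L2r\,\mathbb E\|\mathbb E[y\mid\Pi]\|$. The excess risk is therefore at least $Lra/2-\mu r^2/2\ge Lra/4$. ∎

### C.2 Proof of Theorem 3.1

**The prior.** Let $b\ge1$. Draw the coordinates of $\theta$ independently, with density proportional to $(1-\theta_j^2)^{b-1}$ on $(-1,1)$. Given $\theta$, draw *seeds* $u_1,\dots,u_m$ independently from $P_\theta$. Put

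$$\bar u=\frac1m\sum_ju_j,\qquad S=\sum_j(u_j-\theta).$$

In each construction below, every record equals $0$ or some $u_j/\sqrt d$. A table of *labels* $\mathcal L$, independent of $\theta$ and the seeds, specifies which.

By Beta conjugacy, $\mathbb E[\theta\mid u_1,\dots,u_m]=m\bar u/(m+2b)$. Given the seeds, $\Pi$ is independent of $\theta$. It follows that

$$\mathbb E[\theta\mid\Pi]=\frac1{2b}\mathbb E[S\mid\Pi],\qquad\mathbb E[\bar u\mid\Pi]=\Big(\frac1{2b}+\frac1m\Big)\mathbb E[S\mid\Pi].\tag{9}$$

Each coordinate has $\mathbb E\theta_j^2=1/(2b+1)$ and $\mathbb E\theta_j^4\le3(\mathbb E\theta_j^2)^2$. Hölder's inequality then gives $\mathbb E|\theta_j|\ge1/(3\sqrt b)$. Hence

$$\mathbb E\|\bar u\|\ge\mathbb E\|\theta\|\ge\frac{\sqrt d}{3\sqrt b}.\tag{10}$$

In each part we bound

$$\Gamma:=\mathbb E\|\mathbb E[S\mid\Pi,\theta,\mathcal L]\|\ \ge\ \mathbb E\|\mathbb E[S\mid\Pi]\|.$$

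We apply Lemmas C.1 and C.2 conditionally on $(\theta,\mathcal L)$. The seeds are then independent, and averaging over all seeds but one preserves closeness with respect to that seed.

**Part 1: one seed per record.** Let every $\mathcal D_i$ be the law of $u/\sqrt d$ for $u\sim P_\theta$. Then $m=nN$ and $y=\theta/\sqrt d$. Put $\kappa=\min\{\epsilon,\epsilon^2\}$, and let $S_i$ be client $i$'s part of $S$. Lemma C.2 and the triangle inequality give

$$\mathbb E\|\mathbb E[S_i\mid\Pi,\theta]\|^2\le32n^2(\kappa+d\delta).$$

The left side is also at most $\mathbb E\|S_i\|^2\le nd$. By Lemma C.1(a) and $n^2N\delta\le1$,

$$\Gamma^2\le\frac{db}9\qquad\text{for}\qquad b:=9\min\Big\{nN,\ 32+\frac{32n^2N\kappa}d\Big\}.$$

By (9) and (10), the instance is $a$-hard with $a=1/(6\sqrt b)\gtrsim\alpha(\max\{1,\epsilon\})$. Lemma C.3 completes this part.

**Setup for parts 2 and 3.** Let $t^*$ be the argument of $\Phi$ in the part being proved. If $t^*<10^4$, part 1 already gives the claim. Otherwise put $t=10^{-4}t^*$ and $p=t/k\le10^{-4}$. Part 1 supplies the term $1/\sqrt{nN}$, so it suffices to find an $a$-hard instance with

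$$a\gtrsim\min\Big\{1,\frac{\sqrt{dt}}{k\sqrt N}\Big\}.\tag{11}$$

Let $G\sim\mathrm{Bin}(n,p)$. We have $e^\epsilon-1\le2\epsilon$, $nN\delta\le e^{-\ell/2}$, and $\ell\ge10^4t\ge10^4$. Therefore

$$\mathbb E[\epsilon G]=t,\qquad\mathbb E\big[\delta Ge^{\epsilon(G-1)}\big]=\delta np\big(1+p(e^\epsilon-1)\big)^{n-1}\le\delta npe^{2t}\le\frac{10^{-4}p}N.\tag{12}$$

**Part 2: seeds shared by all clients.** Take $b=1$ and

$$m=\Big\lfloor\min\Big\{\frac1p,\ \frac1{100}\sqrt{\frac d{Nt}}\Big\}\Big\rfloor.$$

Then $m\ge1$, because $t^*\le d/N$. The common distribution puts mass $p$ on each $u_j/\sqrt d$ and the remaining mass on $0$. Thus $y=mp\,\bar u/\sqrt d$.

Let $G_{ij}\sim\mathrm{Bin}(n,p)$ count the records of client $i$ with label $j$. Given the labels, changing $u_j$ changes at most $G_{ij}$ records of client $i$. By Lemma C.1(b), we may apply Lemma C.2 to $u_j$ with

$$\epsilon_j=\epsilon\sum_iG_{ij},\qquad\delta_j=\delta\sum_iG_{ij}e^{\epsilon(G_{ij}-1)}.$$

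By (12), $\mathbb E\epsilon_j=Nt$ and $\mathbb E\delta_j\le10^{-4}p$. The triangle inequality and Jensen's inequality give

$$\Gamma\le4m\sqrt{Nt}+4\cdot10^{-4}mp\sqrt d\le\sqrt d/9.$$

So $\mathbb E\|\mathbb E[\bar u\mid\Pi]\|\le\sqrt d/6$ by (9). By (10), the instance is $a$-hard with

$$a=\frac{mp}6\ge\frac1{12}\min\Big\{1,\frac{\sqrt{dt}}{100k\sqrt N}\Big\},$$

which is (11).

**Part 3: one seed per client.** If $t^*\le d/N$, then part 2 gives the claim. Otherwise take $m=N$ and $b=Nt^*/d\in(1,N]$. Let $\mathcal D_i$ put mass $p$ on $u_i/\sqrt d$ and mass $1-p$ on $0$. Then $y=p\bar u/\sqrt d$, and the distributions are pairwise within total variation distance $p\le\Lambda/k$.

The seed $u_i$ affects only client $i$, in a $\mathrm{Bin}(n,p)$ number of records. Lemma C.1, Lemma C.2 and (12) give

$$\Gamma^2\le32N\Big(t+\frac{10^{-4}d}N\Big)=32\cdot10^{-4}d(b+1)\le\frac{db}{81}.$$

Since $b\le m$, (9) gives

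$$\mathbb E\|\mathbb E[\bar u\mid\Pi]\|\le\frac{3\Gamma}{2b}\le\frac{\sqrt d}{6\sqrt b}.$$

By (10), the instance is $a$-hard with

$$a=\frac p{6\sqrt b}=\frac{\sqrt{dt}}{600\,k\sqrt N}.$$

This is (11), and Lemma C.3 completes the proof. ∎
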